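\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\ot}{\otimes}
\newcommand{\ep}{\epsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cl}{\mathrm{c}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\begin{document}
\title{Spoiling knowledge of bounded dimension for the quantum conditional collision entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spoiling knowledge is additional side information which increases a conditional collision entropy. Watanabe's quantum collision entropy is optimized over spoiling knowledge of arbitrary dimension. This paper asks how large that dimension has to be, for $n$ copies of a finite-dimensional state and a fixed smoothing parameter in $(0,1)$. The unrestricted optimum is determined to second order. One bit attains it to this order if the state commutes with the marginal of side information or is conditionally flat. For every other state no fixed dimension does, and $\Theta(\log(1/\Delta))$ qubits are necessary and sufficient for an asymptotic loss of at most $\Delta\sqrt n$. If, in addition, no nonscalar operator on the side information preserves the support of the state, the exact second-order coefficient for $K$-valued classical spoiling knowledge is given by a Gaussian problem with $K-1$ thresholds.
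\end{abstract}

\begin{IEEEkeywords}
Spoiling knowledge; Quantum collision entropy; Second-order asymptotics
\end{IEEEkeywords}

\section{Introduction}
\label{intro}
Let a system $A$ and side information $B$ be in a joint state $\rho_{AB}$. When $A$ is classical, collision entropies give lower bounds on the length of a key which hashing can extract from $A$ against $B$. Such a bound may improve if the adversary is imagined to receive a further system $C$. Bennett, Brassard, Cr\'epeau and Maurer \cite{bbcm95} called $C$ spoiling knowledge, and Cachin \cite{ca97} developed the method by revealing a quantized logarithm of the source probability.

Watanabe \cite{wa17} introduced a quantum conditional collision entropy $R_\ep$ together with its optimization
\[
\bar R_\ep(A|B)=\sup_{\rho_{ABC}}R_\ep(A|BC)
\]
over all extensions of $\rho_{AB}$. The dimension of $C$ is unrestricted here, although his lower bound, which reaches the conditional von Neumann entropy per copy, uses one classical bit. He left open a matching upper bound and the second-order behavior. The second-order expansion of the key length itself is known for the purified distance \cite{th13} and the trace distance \cite{sgc24,rt26}. These works optimize over nearby operators or over tests, so the size of $C$ does not appear in them. It seems not to have been asked whether one bit remains sufficient beyond the first order and, if not, what a $K$-dimensional system can achieve.

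We treat this question as a communication problem. An extension is a message to $B$ from the system $E$ purifying $AB$. The sender sees an eigenvalue of $\rho_{AB}$, the receiver sees one of $\rho_B$, and a large collision entropy allows the receiver to compare the two with one-sided error. The difficulty is that they share many copies of a possibly entangled state which is correlated with both numbers. We control it by the tensorization of maximal correlation \cite{wi75,be13,gt25} and by smoothing local operators as in \cite{mo10,qy21}. Section~\ref{exact} is also motivated by the classical theorem that independent sets in graph powers are almost contained in juntas \cite{dfr08}.

Our results concern $n$ copies of a finite-dimensional state and fixed $0<\ep<1$.
(i) We determine $\bar R_\ep$ up to $O(\log n)$ for every state (Theorem~\ref{unres}). For classical $A$, it agrees to this accuracy with the optimal key length at trace distance $\ep$. One bit achieves the same accuracy on two explicit families of states, called exceptional, which include all classical states.
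(ii) For every other state, restricting $C$ to dimension $K\ge2$ lowers the coefficient of $\sqrt n$ by an amount between constant multiples of $K^{-12}$ and $K^{-1}$ (Theorem~\ref{dich}). Thus either one bit is second-order optimal or no finite number of qubits is.
(iii) For nonexceptional states which are rigid (Definition~\ref{rigid}), we find the exact coefficient $r_K$ for classical $C$ (Theorem~\ref{main}). Quantum $C$ gives a value between $r_K$ and $r_{K^2}$. The value is $r_K$ for ensembles of pure states, and it becomes $r_{K^2}$ when an independent, maximally mixed $K$-level system is added to the side information.

\section{Preliminaries}
All Hilbert spaces are finite-dimensional and logarithms are to base $2$. Identity factors are often omitted, inverses are taken on supports, and $\{X\le0\}$ is the spectral projection of a Hermitian $X$ for $(-\infty,0]$. Every positive operator $\sigma_{DC}$ satisfies
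\begin{align}
\label{red}
\sigma_{DC}\le(\dim C)\,\sigma_D\ot\id_C,
\end{align}
and the factor $\dim C$ can be dropped if $\sigma_{DC}$ is separable \cite{hh99}.

Let $\sigma_{DD'}$ be a pure state and $X\ge0$ an operator on $D$. Measuring $X$ and $\sigma_{D'}$ gives outcomes $(x,y)$ with probability $y\tr[E_x\Pi_y]$, where $E_x$ and $\Pi_y$ are the eigenprojections of $X$ and $\sigma_D$. This is the Nussbaum--Szko{\l}a distribution \cite{ns09}, and it satisfies
\begin{align}
\label{mom}
\E[x/y]\le\tr X,\qquad \E[y/x;\,x>0]=\tr[\sigma_D^2X^{-1}].
\end{align}

Fix $\rho=\rho_{AB}$ and $0<\ep<1$. Let $\psi$ be a purification on $ABE$ and put $\omega=\rho_{BE}$. By restricting to supports, we assume that $\rho_B$ and $\rho_E$ are invertible. Write $S=S(AB)-S(B)$ for the conditional von Neumann entropy, and let
\[
u=-\log\rho_E-S(AB),\qquad v=-\log\rho_B-S(B).
\]
The observables $U_n=n^{-1/2}\sum_iu_i$ and $V_n=n^{-1/2}\sum_iv_i$ commute. In the state $\Psi=\psi^{\ot n}$ they converge in law to a centered Gaussian pair $(U,V)$, whose law is denoted by $\PP$. Note that $f(\rho_E^{\ot n})\Psi=f(\rho^{\ot n})\Psi$ for any function $f$. In particular, $\mathrm{Var}(U-V)$ is the conditional information variance of \cite{th13}. With $\Phi$ the standard normal distribution function, put
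\[
r_\infty=\sqrt{\mathrm{Var}(U-V)}\;\Phi^{-1}(\ep).
\]
For intervals $I$ and $J$, let $Q_I$ and $F_J$ be the spectral projections for $U_n\in I$ and $V_n\in J$.

We equip operators on $B$ with the inner product
\[
\la X,X'\ra=\tr[X^\dag\rho_B^{1/2}X'\rho_B^{1/2}],
\]
and do likewise on $E$ and on tensor powers. The associated norm $\|X\|_\rho$ is at most the operator norm $\|X\|$. Define
\begin{align}
\label{gam}
\Gamma(Y)=\rho_B^{-1/2}\tr_E[\omega Y]\rho_B^{-1/2},
\end{align}
so that $\la X,\Gamma Y\ra=\tr[\omega(X^\dag\ot Y)]$. The adjoint $\Gamma^\dag$ is given by the same formula with $B$ and $E$ interchanged. Both maps are unital, and are completely positive after a transposition. Hence $\Gamma\Gamma^\dag$ is unital and completely positive. Its spectral radius is therefore $1$, so $\Gamma$ and its tensor powers are contractions for $\|\cdot\|_\rho$.

The map $\Gamma\Gamma^\dag$ preserves expectations in the invertible state $\rho_B$. By the structure theorem for unital completely positive maps with this property \cite{li99,wo12}, there is a decomposition
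\begin{align}
\label{str}
B=\bigoplus_zB_z'\ot B_z'',\qquad \rho_B=\bigoplus_z\rho_z'\ot\rho_z''
\end{align}
with $\tr\rho_z''=1$, such that the fixed points of $\Gamma\Gamma^\dag$ are exactly the operators $\bigoplus_zX_z\ot\id$. The orthogonal projection onto them is the unital completely positive map
\[
\mathcal E(X)=\bigoplus_z\tr_{B_z''}[\rho_z''X_{zz}]\ot\id,
\]
where $X_{zz}$ is the $z$-th diagonal block of $X$. If a projection $F$ is fixed by $\Gamma\Gamma^\dag$ and commutes with $\rho_B$, then
\begin{align}
\label{mir}
F\psi=Y\psi\quad\text{for }Y=\Gamma^\dag F.
\end{align}
Indeed, $0\le Y\le\id$, and $F$, $Y$ and $F\ot Y$ all have expectation $\tr[\rho_BF]$, so $\|(F-Y)\psi\|^2\le0$. The same statements hold with $B$ and $E$ interchanged.

\section{Unrestricted spoiling knowledge}
We begin with the entropies of \cite{wa17} and their restricted versions.
\begin{definition}
For real $\lambda$, call
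\[
\tr\big[\{\tr_A[\rho_{AB}^2]-2^{-\lambda}\rho_B^2\le0\}\rho_B\big]
\]
the accepted weight. Then $R_\ep(A|B)$ is the supremum of those $\lambda$ whose accepted weight is at least $1-\ep$. Let $\bar R_n$ be the supremum of $R_\ep(A^n|B^nC)$ over all extensions of $\rho^{\ot n}$. Let $\bar R_n^K$ be the supremum over extensions with $\dim C\le K$, and $\bar R_n^{K,\cl}$ the supremum over those of the form $\sum_{k=0}^{K-1}\tau_k\ot|k\ra\la k|$.
\end{definition}

The next proposition contains all that we need about this projection.\footnote{The proof of \cite[Theorem 6]{wa17} passes from $PXP\le0$ to $P\le\{X\le0\}$, which does not follow for general noncommuting operators. Part (i) takes the place of that step, and no result of \cite{wa17} is assumed here.}
\begin{proposition}
\label{one}
(i) Let $0\le\tau_{AB}\le\mu\id$ and $P=\{\tr_A[\tau_{AB}^2]-2^{-\lambda}\tau_B^2\le0\}$. Then every projection $F$ on $B$ satisfies
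\[
\tr[P\tau_B]\ge\tr[F\tau_B]-\mu2^\lambda\tr F.
\]
(ii) If $R_\ep(A|BC)_\sigma>\lambda$, there is an operator $G\ge0$ on $BC$, with support projection $P$, such that
\begin{align}
\label{G}
\begin{split}
&\tr[P\sigma_{BC}]\ge1-\ep,\qquad \tr G\le1,\\
&\tr[\sigma_{BC}^2G^{-1}]\le1,\qquad \tr[\sigma_{ABC}^2G^{-1}]\le2^{-\lambda}.
\end{split}
\end{align}
\end{proposition}
\begin{proof}
(i) For $Q=\id-P$,
\[
(Q\tau_BQ)^2\le Q\tau_B^2Q\le2^\lambda Q\tr_A[\tau_{AB}^2]Q\le\mu2^\lambda Q\tau_BQ.
\]
Thus $\|\tau_B^{1/2}Q\tau_B^{1/2}\|=\|Q\tau_BQ\|\le\mu2^\lambda$. The claim follows from $\tr[P\tau_B]\ge\tr[F\tau_B^{1/2}(\id-Q)\tau_B^{1/2}]$.

(ii) Take $\lambda'>\lambda$ with accepted weight at least $1-\ep$, let $P'$ be its projection, and put $G=(P'\sigma_{BC}^2P')^{1/2}$. Then $(P'-P)\sigma_{BC}=0$ and $\tr G=\|\sigma_{BC}P'\|_1\le1$. Moreover, $P\sigma_{BC}^2P=G^2$ and $P\tr_A[\sigma_{ABC}^2]P\le2^{-\lambda}G^2$. Taking traces against $G^{-1}$ gives the last two bounds.
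\end{proof}

\begin{definition}
The state $\rho$ is exceptional if (a) it commutes with $\id_A\ot\rho_B$, or (b) it is conditionally flat, meaning that $\rho^2=(\id_A\ot X)\rho$ for some Hermitian $X$ on $B$.
\end{definition}
Condition (b) is equivalent to $\rho_E\psi=X\psi$. Similarly, (a) holds whenever $\rho_B\psi=Y\psi$ for a Hermitian $Y$ on $E$, since $\rho_B\rho=\tr_E[Y|\psi\ra\la\psi|]$ is then Hermitian. In these cases one of $B$ and $E$ can measure both $u$ and $v$.

\begin{theorem}
\label{unres}
For every state $\rho$,
\[
\bar R_n=nS+r_\infty\sqrt n+O(\log n).
\]
The same expansion holds for $\bar R_n^{2,\cl}$ in case (a), and for $R_\ep(A^n|B^n)$ in case (b).
\end{theorem}
\begin{proof}
Let $Z_n=nS+\sqrt n(U_n-V_n)$. Let $N$ be a polynomial in $n$ bounding the numbers of distinct eigenvalues of $\rho^{\ot n}$ and $\rho_B^{\ot n}$, and write $\rho_B^{\ot n}=\sum_\beta\beta F_\beta$.

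For the lower bound, let $C$ record the eigenvalue $\mu>0$ of $\rho^{\ot n}$. Apply Proposition~\ref{one}(i) to each component with $F=\{\rho_B^{\ot n}\ge\mu2^\gamma\}$, whose rank is at most $2^{-\gamma}/\mu$. The accepted weight is at least
\begin{align}
\label{low}
\Pr[Z_n\ge\gamma]-N2^{\lambda-\gamma}.
\end{align}
In case (a), let one bit flag the component $\rho^{\ot n}\{\rho^{\ot n}\le2^{-\gamma}\rho_B^{\ot n}\}$ instead. This is a direct sum over $\beta$ of operators bounded by $\beta2^{-\gamma}F_\beta$. Proposition~\ref{one}(i) with $F=F_\beta$ gives (\ref{low}) with $N$ replaced by $1$. In case (b), $X$ commutes with $\rho$ and $\rho_B$, and $\tr_A[\rho^2]=X\rho_B$. Since $X\psi=\rho_E\psi$, the accepted weight without $C$ equals $\Pr[Z_n\ge\lambda]$.

For the upper bound, let $R_\ep(A^n|B^nC)_\sigma>\lambda$, take $G$ and $P$ as in (\ref{G}), and let $\Psi'$ purify $\sigma$. Put
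\[
L=\sum_\beta F_\beta\Pi_\beta,\qquad \Pi_\beta=\{\rho^{\ot n}\ge\beta2^{-\gamma}\}.
\]
Since $L\Psi=\{Z_n\le\gamma\}\Psi$ and $L$ acts on $A^nB^n$, both $\|L\Psi'\|^2$ and $\la L\Psi'|\Psi'\ra$ equal $p=\Pr[Z_n\le\gamma]$. Also, $LL^\dag\le N\sum_\beta F_\beta\Pi_\beta F_\beta$ and $\Pi_\beta\le2^\gamma\rho^{\ot n}/\beta$ give $\tr_{A^n}[LL^\dag]\le N2^\gamma\id$. By the Cauchy--Schwarz inequality,
\[
|\la L\Psi'|P\Psi'\ra|^2\le\tr[L^\dag GL]\,\tr[\sigma^2G^{-1}]\le N2^{\gamma-\lambda},
\]
while $|\la L\Psi'|(\id-P)\Psi'\ra|\le\sqrt{p\ep}\le(p+\ep)/2$. Therefore
\begin{align}
\label{up}
\Pr[Z_n\le\gamma]\le\ep+2(N2^{\gamma-\lambda})^{1/2}.
\end{align}
Take $\gamma=\lambda+\log(nN)$ in (\ref{low}) and $\gamma=\lambda-\log(nN)$ in (\ref{up}). The assertions follow from the Berry--Esseen theorem, or from $Z_n=nS$ if the variance is zero.
\end{proof}

\section{Bounded spoiling knowledge}
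From now on $\rho$ is not exceptional. Positive constants $c,c'$, and those implied by $O(\cdot)$ in this section, depend only on $\rho$ and $\ep$.
\begin{proposition}
\label{nonex}
The pair $(U,V)$ is nondegenerate, some state $\rho_{z_0}''$ in (\ref{str}) is not maximally mixed, and $\|\Gamma u\|_\rho<\|u\|_\rho$.
\end{proposition}
\begin{proof}
If $(U,V)$ is degenerate, either $u=0$, which gives (b), or $v\psi$ is a real multiple of $u\psi$. In the latter case $\rho_B\psi=f(\rho_E)\psi$ for a real function $f$, which gives (a). If every $\rho_z''$ is maximally mixed, the eigenprojections of $\rho_B$ are fixed by $\Gamma\Gamma^\dag$, and (\ref{mir}) gives (a). If $\|\Gamma u\|_\rho=\|u\|_\rho$, then $u$ and hence its eigenprojections lie in the fixed algebra of $\Gamma^\dag\Gamma$. The counterpart of (\ref{mir}) then gives (b).
\end{proof}

The natural use of $K$ values is to quantize $U_n$, as in \cite{ca97} and, for $K=2$, in \cite{wa17}.
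\begin{definition}
For $K\ge2$, let
\[
s_K(r)=\max_{a_1\le\dots\le a_{K-1}}\Pr[V+r\le a_k\le U\text{ for some }k],
\]
and let $r_K$ be the solution of $s_K(r_K)=1-\ep$.
\end{definition}
The maximum is attained, by compactness of $[-\infty,\infty]^{K-1}$ and since infinite thresholds contribute nothing. As $(U,V)$ has a positive Gaussian density, $s_K$ is continuous and decreases strictly from $1$ to $0$. Hence $r_K$ is well defined.
\begin{proposition}
\label{thr}
For $K\ge2$,
\[
\bar R_n^{K,\cl}\ge nS+r_K\sqrt n-o(\sqrt n),\qquad \frac cK\le r_\infty-r_K\le\frac{c'}K.
\]
\end{proposition}
\begin{proof}
Take optimal thresholds for $r_K$, with $a_0=-\infty$ and $a_K=\infty$. Let $\tau_k$ be the spectral part of $\rho^{\ot n}$ corresponding to $a_k\le U_n<a_{k+1}$. For $k\ge1$, apply Proposition~\ref{one}(i) with
\[
\mu=2^{-nS(AB)-a_k\sqrt n},\qquad F=\{V_n\le a_k-r_K\}
\]
and $\lambda=nS+(r_K-\delta)\sqrt n$. Then $\mu2^\lambda\tr F\le2^{-\delta\sqrt n}$, so the accepted weight is at least $s_K(r_K)-o(1)$. The same construction with $r_K-\delta$ in place of $r_K$ has accepted weight above $1-\ep$ for large $n$. Letting $\delta\searrow0$ proves the first claim.

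The difference $\Pr[U-V\ge r]-s_K(r)$ is the minimum, over partitions of the line into $K$ intervals, of the probability that $V+r\le U$ and both lie in the same interval. Let $r\in[r_\infty-1,r_\infty]$. The density of $(U,V+r)$ is bounded below on $[0,1]^2$, so this minimum is at least $c/K$. The density is also $O(g(x)g(y))$ for a sufficiently wide Gaussian density $g$, so intervals of equal $g$-measure give $O(1/K)$. The second claim follows because $\Pr[U-V\ge r]$ has a nonzero derivative and equals $1-\ep$ at $r_\infty$.
\end{proof}

For the converse bounds, suppose that extensions $\sigma$ of $\rho^{\ot n}$ with $\dim C=K$ satisfy
\begin{align}
\label{hyp}
R_\ep(A^n|B^nC)_\sigma>nS+r\sqrt n
\end{align}
for an infinite set of $n$. We write $\lim$ for the limit along a fixed free ultrafilter on this set, so that every bounded sequence has a limit. Each extension has a purification $\Psi'=W\Psi$ with an isometry $W:E^n\to CE'$. Let $\sigma_{I,J}$ and $\rho_{I,J}$ be the marginals of the vector $WQ_IF_J\Psi$ on $B^nC$ and on $B^n$, with $J$ omitted when $J=\mathbb R$.

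A test is a sequence of operators $0\le T\le\id$ on $B^nC$. Expanding in a basis of $C$ gives
\begin{align}
\label{exp}
W^\dag TW=\sum_{k,k'}\la k|T|k'\ra\ot W^\dag|k\ra\la k'|W,
\end{align}
which is a sum of $K^2$ products of contractions. Let $G$ and $P$ be given by (\ref{G}) for $\lambda=nS+r\sqrt n$.

\begin{proposition}
\label{zero}
For every test $T$, the set functions
\begin{align*}
m_T(I\times J)&=\lim\tr[T\sigma_{I,J}],\\
\nu_T(I\times J)&=\lim\tr[T(\rho_{I,J}\ot\id_C)]
\end{align*}
extend to measures on $\mathbb R^2$ with $m_T\le\PP$ and $\nu_T\le K\PP$. The measure $m_P$ has mass at least $1-\ep$ and is concentrated on $\{(x,y):x-y\ge r\}$.
\end{proposition}
\begin{proof}
Let $J,J'$ be disjoint and $\|X\|\le1$. In an eigenbasis of $\rho_B^{\ot n}$, $\|F_JXF_{J'}\|_\rho^2$ is a sum of terms $\sqrt{\beta_i\beta_j}|X_{ij}|^2$. Those with $|\log(\beta_i/\beta_j)|>\delta\sqrt n$ contribute at most $2^{1-\delta\sqrt n/2}$. The others contribute at most the probability that $V_n$ is within $\delta$ of an endpoint of $J$. Hence $\|F_JXF_{J'}\|_\rho\to0$, and likewise on $E^n$. Since $\Gamma^{\ot n}$ is a contraction,
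\begin{align}
\label{cross}
\la\Psi|F_JXF_{J'}\ot Q_IYQ_{I'}|\Psi\ra\to0
\end{align}
for bounded sequences $X,Y$ and disjoint rectangles $I\times J$, $I'\times J'$. By (\ref{exp}), $m_T$ and $\nu_T$ are finitely additive. They are dominated as stated by the central limit theorem, and so extend to measures. The mass of $m_P$ is bounded in (\ref{G}).

It remains to show that $PWQF\Psi\to0$, where $Q=\{U_n\le a\}$, $F=\{V_n>b\}$ and $a<b+r$. Put $\mu=2^{-nS(AB)-a\sqrt n}$ and $\beta=2^{-nS(B)-b\sqrt n}$. Using the marginals of $\Psi'$, define
\[
Q'=\{\sigma_{E'}\ge\mu\},\qquad F'=\{\sigma_{A^nE'}<\beta\},
\]
and $F''=\{0<G<\beta\}$. We claim that
\begin{align}
\label{three}
WQ\Psi\approx Q'\Psi',\quad F\Psi'\approx F'\Psi',\quad F'P\Psi'\approx F''\Psi',
\end{align}
where $\approx$ means that the difference tends to zero in norm. Apply (\ref{mom}) to $\Psi'$ with $(D,X)$ equal to
\[
(A^nB^nC,\ \rho^{\ot n}\ot\id),\quad(B^nC,\ \rho_B^{\ot n}\ot\id),\quad(B^nC,\ G).
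\]
By (\ref{red}) and (\ref{G}), both moments are at most $K$ in each case. Thus the probability that $x>0$ and $|\log(x/y)|>\log n$ tends to zero. The normalized variable $-\log y$ consequently has the continuous limit law of $U$ in the first case and of $V$ in the second. In the third case $y$ is the same variable as in the second. Each squared distance in (\ref{three}) is the probability that $x>0$ and the threshold separates $x$ from $y$, so the claim follows.

Since $Q'$ commutes with $P$ and $F$, and $F'$ commutes with $P$,
\[
PFWQ\Psi\approx Q'PF\Psi'\approx Q'F'P\Psi'\approx Q'F''\Psi'.
\]
Finally, apply (\ref{mom}) with $D=A^nB^nC$ and $X=\id\ot G$. Markov's inequality and (\ref{G}) give
\[
\|Q'F''\Psi'\|^2\le2^{-\lambda}\beta/\mu=2^{-(b+r-a)\sqrt n}\to0.\qedhere
\]
\end{proof}

A nearly optimal $P$ must therefore accept just above the line $x-y=r$ and reject just below it. We now show that a system of fixed dimension cannot achieve this along the whole line.
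\begin{theorem}
\label{dich}
Let $\rho$ be nonexceptional. There are $c,c'>0$ such that, for each fixed $K\ge2$ and all sufficiently large $n$,
\[
cK^{-12}\sqrt n\le\bar R_n-\bar R_n^K\le\bar R_n-\bar R_n^{K,\cl}\le c'K^{-1}\sqrt n.
\]
\end{theorem}
\begin{proof}
In view of Theorem~\ref{unres} and Proposition~\ref{thr}, it suffices to show that (\ref{hyp}) with $r\in[r_\infty-1,r_\infty]$ implies $r_\infty-r\ge cK^{-12}$. For an integer $N\ge2$, put $\ell=1/N$ and
\[
I_j=((j-1)\ell,j\ell],\qquad J_j=I_j-r.
\]
By Proposition~\ref{zero}, $m_P(I_i\times J_j)=0$ for $i<j$. The disjoint squares $I_{j+1}\times J_j$, $1\le j\le N$, lie in $\{x-y\ge r\}$ and have total $\PP$-measure at least $c\ell$. The positive measure $\PP-m_P$ gives that half-plane mass at most $\Pr[U-V\ge r]-(1-\ep)$. Hence
\begin{align}
\label{Mlow}
M:=\sum_{j=1}^Nm_P(I_{j+1}\times J_j)\ge c\ell-O(r_\infty-r).
\end{align}
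To bound $M$ from above, we use the map
\[
\mathcal M=\big((1-\eta)\mathrm{id}+\eta\mathcal E\big)^{\ot n},\qquad 0<\eta<1,
\]
and three estimates.

First, $\mathcal M$ changes acceptance probabilities only slightly. Let $\zeta^2<1$ be the largest eigenvalue of $\Gamma\Gamma^\dag$ outside its fixed space. In a product eigenbasis, the norm of $(\mathrm{id}-\mathcal M)\Gamma^{\ot n}$ is seen to be at most $\max_k(1-(1-\eta)^k)\zeta^k=O(\eta)$. Also, $\|Q_IYQ_I\|_\rho^2\le\Pr[U_n\in I]$ for $\|Y\|\le1$. By (\ref{exp}), every test satisfies
\begin{align}
\label{noise}
\lim\big|\tr[(T-\mathcal MT)\sigma_{I_j}]\big|=O(K^2\eta\ell^{1/2}).
\end{align}

Second, $\mathcal M$ spreads the value of $V_n$. In an eigenbasis adapted to (\ref{str}), it acts on diagonal operators as a Markov kernel. At each position independently, with probability $\eta$, this kernel resamples the $B_z''$ label from $\rho_z''$. Let $\Pi$ project onto the strings in which $z_0$ occurs at least $n\tr[\rho_{z_0}']/2$ times, so that $\Pi\Psi\approx\Psi$. Starting from any such string, the resampled $\sqrt nV_n$ is a sum of bounded independent variables. Its variance is at least $c\eta n$ by Proposition~\ref{nonex}. For large $n$, the Berry--Esseen theorem therefore gives
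\begin{align}
\label{spread}
\|\mathcal M(\Pi F_{J_j})\|\le\gamma,\qquad\gamma:=c'\ell\eta^{-1/2}.
\end{align}

Third, $B^n$ alone cannot resolve nearby values of $U_n$. For the eigenprojections $E_x$ of $u$, the numbers $\la\Gamma E_x,\Gamma E_{x'}\ra$ form a probability distribution. Both marginals are the law of $u$, and the correlation coefficient is $\|\Gamma u\|_\rho^2/\|u\|_\rho^2\in[0,1)$. Let $(U,U')$ be the corresponding nondegenerate Gaussian pair, and let $f=1_{I_{j+1}}-1_{I_{j-1}}$. Then
\begin{align}
\label{smooth}
\begin{split}
\lim\|\rho_{I_{j+1}}-\rho_{I_{j-1}}\|_1^2
&\le\lim\|\Gamma^{\ot n}f(U_n)\|_\rho^2\\
&=\E[f(U)f(U')]=O(\ell^4).
\end{split}
\end{align}
The last bound holds because the density of $(U,U')$ has a bounded mixed second derivative.

We combine these estimates by means of the operator monotone function $h(x)=x/(x+\gamma)$. Put
\[
T_j=\Pi F_{J_j}PF_{J_j}\Pi,\qquad H_j=h\Big(\sum_{k=j}^N\mathcal MT_k\Big),
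\]
with $H_j=0$ for $j>N$. The $H_j$ form a decreasing sequence of tests. By (\ref{spread}), $\mathcal MT_j\le\gamma\id$, and so
\[
\frac{\mathcal MT_j}{2\gamma}\le H_j\le\frac1\gamma\mathcal M\Big(\sum_{k=j}^NT_k\Big).
\]
Each sum of $T_k$ here is a test, and $\lim\tr[T_k\sigma_{I_i}]=m_P(I_i\times J_k)$. Define
\[
\Sigma=\lim\sum_{j=1}^N\tr[(H_j-H_{j+2})\sigma_{I_{j+1}}].
\]
It follows from (\ref{noise}) that
\[
\gamma\Sigma\ge M/2-O(K^2\eta\ell^{-1/2}).
\]
On the other hand, (\ref{red}), summation by parts and (\ref{smooth}) give
\begin{align*}
\Sigma&\le K^2\lim\Big(\tr[\rho_{I_2}+\rho_{I_3}]+\sum_{j=3}^N\|\rho_{I_{j+1}}-\rho_{I_{j-1}}\|_1\Big)\\
&=O(K^2\ell).
\end{align*}
Thus $M=O(K^2(\eta\ell^{-1/2}+\ell^2\eta^{-1/2}))$, which is $O(K^2\ell^{7/6})$ for $\eta=\ell^{5/3}$. Taking $N$ to be a sufficiently large multiple of $K^{12}$ in (\ref{Mlow}) yields the required bound.
\end{proof}

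\begin{corollary}
Let $\rho$ be nonexceptional. Then $\bar R_n-\bar R_n^{K_n}=o(\sqrt n)$ if and only if $K_n\to\infty$. The least $K$ for which $\limsup_n(\bar R_n-\bar R_n^K)/\sqrt n\le\Delta$ satisfies $\log K=\Theta(\log(1/\Delta))$ as $\Delta\searrow0$.
\end{corollary}
\begin{proof}
Both statements follow from Theorem~\ref{dich}, since $\bar R_n^K$ is nondecreasing in $K$.
\end{proof}

\section{Exact second-order coefficient}
\label{exact}
We next show that quantization is optimal under a condition on the support of $\rho$.
\begin{definition}
\label{rigid}
The state $\rho$ is rigid if the only operators $X$ on the support of $\rho_B$ for which $\id_A\ot X$ maps the support of $\rho$ into itself are scalars.
\end{definition}
For example, an ensemble $\sum_xp_x|x\ra\la x|\ot|\psi_x\ra\la\psi_x|$ containing three distinct pure qubit states is rigid. For rigid $\rho$, an equality $X\psi=Y\psi$ with $X$ on $B$ and $Y$ on $E$ forces $X$ and $Y$ to be the same scalar.\footnote{In other words, the maximal correlation of $\omega$ in the sense of \cite{be13} is less than $1$.} Moreover, the fixed algebra of $\Gamma\Gamma^\dag$ is trivial. Otherwise, by (\ref{str}), it would contain a nontrivial projection commuting with $\rho_B$, contrary to (\ref{mir}).

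We retain the setting of (\ref{hyp}). Let $\mathcal T_a$ be the set of tests with $\lim\tr[T\sigma_{(-\infty,a]}]=0$. The key fact is that $\mathcal T_a$ is preserved by local noise which is strong enough to shift $V_n$ by a constant.
\begin{proposition}
\label{inv}
Let $\rho$ be rigid, and let $\mathcal N(X)=(1-\eta_n)X+\eta_n\tr[\xi_nX]\id$, where $0\le\eta_n=O(n^{-1/2})$ and $\xi_n$ are states on $B$. Then $T\in\mathcal T_a$ implies $\mathcal N^{\ot n}T\in\mathcal T_a$.
\end{proposition}
\begin{proof}
Put $Q=\{U_n\le a\}$, $\Xi=QW^\dag TWQ$ and
\[
\omega_1=(1-\eta_n)\omega+\eta_n\xi_n\ot\rho_E.
\]
We know that $\lim\|\Xi\Psi\|=0$, and must show that $\lim\tr[\omega_1^{\ot n}\Xi]=0$.

Let $\mathcal G$ be the space of operators $X\ot\id+\id\ot Y$ on $BE$. By rigidity, $\la g'\psi|g\psi\ra$ is an inner product on $\mathcal G$. Hence there is $g\in\mathcal G$, not necessarily Hermitian, with $\|g\|=O(n^{-1/2})$ and
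\[
\la\psi|Lg|\psi\ra=\tr[(\omega_1-\omega)L]\quad\text{for all }L\in\mathcal G.
\]
The operator $\omega_2=(\id+g)\omega$ thus has the same partial traces as $\omega_1$, and $\la\psi|g|\psi\ra=0$. Consequently
\begin{align*}
|\tr[\omega_2^{\ot n}\Xi]|&=|\la\Psi|\Xi(\id+g)^{\ot n}|\Psi\ra|\\
&\le\|\Xi\Psi\|(1+\|g\psi\|^2)^{n/2},
\end{align*}
which has limit zero.

To compare $\omega_1$ with $\omega_2$, define $\Gamma_1$ and $\Gamma_2$ from them as in (\ref{gam}), using their common marginals there and in the inner products. These maps and their adjoints are unital, so each is the direct sum of the map $\id\mapsto\id$ and a map between the orthogonal complements of $\id$. Since the fixed algebra of $\Gamma\Gamma^\dag$ is trivial, the latter two maps have norms at most some $\zeta<1$ for large $n$. They differ by $O(n^{-1/2})$. Therefore
\[
\|\Gamma_1^{\ot n}-\Gamma_2^{\ot n}\|\le O(n^{-1/2})\max_{k\ge1}k\zeta^{k-1}\to0.
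\]
By (\ref{exp}), $\tr[(\omega_1^{\ot n}-\omega_2^{\ot n})\Xi]\to0$.
\end{proof}

\begin{proposition}
\label{conv}
Let $\rho$ be rigid and nonexceptional, and assume (\ref{hyp}). Suppose that $\sigma_{I,J}\le\kappa\rho_{I,J}\ot\id_C$ for all $I,J$, where $N=\kappa\dim C$ is an integer at least $2$. Then $r\le r_N$.
\end{proposition}
\begin{proof}
For $T_1,\dots,T_k\in\mathcal T_a$ and $\delta>0$, the test
\begin{align}
\label{join}
T_*=\Big(\sum_iT_i\Big)\Big(\delta\id+\sum_iT_i\Big)^{-1}
\end{align}
belongs to $\mathcal T_a$, and $(1+\delta)T_*\ge T_i$ for every $i$ by operator monotonicity. Hence the essential supremum $t_a$ of the densities $d\nu_T/d\PP$, $T\in\mathcal T_a$, satisfies
\begin{align}
\label{sup}
\int ft_a\,d\PP=\sup_{T\in\mathcal T_a}\int f\,d\nu_T
\end{align}
for every $\PP$-integrable $f\ge0$.

We first show that $t_a$ is constant. For $\theta\in\mathbb R^2$, let $e_\theta(x,y)$ be $e^{\theta_1x+\theta_2y}$ divided by its $\PP$-mean. The vector $e_\theta^{1/2}(U_n,V_n)\Psi$ is a tensor power whose norm tends to $1$. Its normalized single-copy marginal on $B$ is a state $\rho_\theta=\rho_B+O(n^{-1/2})$. Approximate $e_\theta^{1/2}$ in $L^2(\PP)$ by step functions. By (\ref{cross}) and the convergence of exponential moments,
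\[
\int e_\theta\,d\nu_T=\lim\tr[T(\rho_\theta^{\ot n}\ot\id_C)].
\]
Given $\theta$ and $\theta'$, take $\eta_n$ to be a large multiple of $n^{-1/2}$. Since $\rho_B$ is invertible, $\xi_n=\rho_\theta+(\rho_{\theta'}-\rho_\theta)/\eta_n$ is then a state for large $n$. The corresponding map satisfies $\tr[\rho_\theta\mathcal N(X)]=\tr[\rho_{\theta'}X]$. Proposition~\ref{inv} and (\ref{sup}) give
\[
\int e_{\theta'}t_a\,d\PP\le\int e_\theta t_a\,d\PP.
\]
These integrals are thus independent of $\theta$, and $t_a$ is constant by the uniqueness of Laplace transforms.

Define the nondecreasing function $\phi(a)=N-\kappa t_a$. For $T\in\mathcal T_a$, the hypothesis applied to $\id-T$ gives $N\PP-\kappa\nu_T\ge\PP-m_T$. Evaluating this on $\{x\le a\}$ and using (\ref{sup}) shows that
\[
1\le\phi(a)\le N.
\]

Next, let $\Omega=I\times J$ be a bounded rectangle, and put $a=\sup I$ and $b=r+\inf J$. If $a\le b$, then $m_P(\Omega)=0$. Otherwise $\mathcal T_a\subset\mathcal T_b$, and $T_1=F_JPF_J$ belongs to $\mathcal T_b$ by Proposition~\ref{zero}. Take any $T_2\in\mathcal T_a$ and form $T_*\in\mathcal T_b$ by (\ref{join}). Split $\kappa\rho_{I,J}\ot\id$ into $\sigma_{I,J}$ and a positive remainder. Bounding $(1+\delta)T_*$ below by $T_1$ on the former and by $T_2$ on the latter, and using $m_{T_2}(\Omega)=0$, we obtain
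\[
(1+\delta)\kappa\nu_{T_*}(\Omega)\ge m_P(\Omega)+\kappa\nu_{T_2}(\Omega).
\]
Here $\nu_{T_*}\le t_b\PP$. Let $\delta\searrow0$ and take the supremum over $T_2$. Together with $m_P\le\PP$, this gives in both cases
\[
m_P(\Omega)\le\min\{1,(\phi(a)-\phi(b))_+\}\,\PP(\Omega).
\]
Sum over a grid of squares and let the mesh tend to zero. Since $\phi$ has at most countably many discontinuities,
\begin{align}
\label{frac}
1-\ep\le\E\min\{1,(\phi(U)-\phi(V+r))_+\}.
\end{align}

Finally, let $w$ be uniform on $[0,1)$. For $x,y\in[1,N]$, the number $\min\{1,(y-x)_+\}$ is the probability that $x\le k+w<y$ for some $k\in\{1,\dots,N-1\}$. If $a_k=\sup\{a:\phi(a)\le k+w\}$, then $\phi(V+r)\le k+w<\phi(U)$ implies $V+r\le a_k\le U$. Conditioning on $w$ shows that the right-hand side of (\ref{frac}) is at most $s_N(r)$. Hence $r\le r_N$.
\end{proof}

\begin{theorem}
\label{main}
Let $\rho$ be rigid and nonexceptional, and let $K\ge2$.

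(i) For classical spoiling knowledge,
\[
\bar R_n^{K,\cl}=nS+r_K\sqrt n+o(\sqrt n).
\]

(ii) For quantum spoiling knowledge, $\bar R_n^K\le nS+r_{K^2}\sqrt n+o(\sqrt n)$. If $\rho_{BE}$ is separable, in particular if $\rho$ is an ensemble of pure states, then $\bar R_n^K$ has the expansion in (i).

(iii) Replace $\rho^{\ot n}$ by $\rho^{\ot n}\ot\id_D/K$, where $\dim D=K$ and the side information is $B^nD$. Then the coefficient of $\sqrt n$ is $r_K$ for classical, and $r_{K^2}$ for quantum, spoiling knowledge of dimension $K$.
\end{theorem}
\begin{proof}
The vector $WQ_IF_J\Psi$ is obtained from $\Psi'$ by an operator on $A^nB^n$. So $\sigma_{I,J}$ is classical on $C$ whenever the extension is. It is also obtained from $\omega^{\ot n}$ by local completely positive maps, and so is separable whenever $\omega$ is. For an ensemble of pure states, $\omega=\sum_xp_x|\psi_x\ra\la\psi_x|\ot|x\ra\la x|$ is separable. By (\ref{red}), Proposition~\ref{conv} applies with $\kappa=1$ in these cases and with $\kappa=K$ in general. With Proposition~\ref{thr}, this proves (i) and (ii).

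For (iii), regard $DC$ as spoiling knowledge of dimension $K^2$ for $\rho^{\ot n}$. The marginal of $\sigma_{I,J}$ on $B^nD$ is $\rho_{I,J}\ot\id_D/K$. Hence Proposition~\ref{conv} applies with $\kappa=1/K$ for classical $C$ and with $\kappa=1$ for quantum $C$. The classical value is attained by ignoring $D$. For the quantum value, take the $K^2$ components $\tau_k$ of Proposition~\ref{thr} and use superdense coding \cite{bw92}. That is, form $\sum_k\tau_k\ot|\chi_k\ra\la\chi_k|$, where $\{\chi_k\}$ is an orthonormal basis of maximally entangled vectors on $DC$. This state extends $\rho^{\ot n}\ot\id_D/K$ and carries a classical flag with $K^2$ values.
\end{proof}

As an example, let $0<q<1/2$ and take the four qubit states
\[
|\psi_x\ra=\sqrt q\,|0\ra+i^x\sqrt{1-q}\,|1\ra,\qquad x=0,1,2,3,
\]
with $p_0=p_2=q/2$ and $p_1=p_3=(1-q)/2$. This ensemble is rigid and nonexceptional, and $S=1$. The variables $U$ and $V$ are independent, with common standard deviation $\varsigma=\sqrt{q(1-q)}\log((1-q)/q)$. By the log-concavity of $\Phi$, $s_2(r)=\Phi(-r/(2\varsigma))^2$. Therefore
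\begin{align*}
\bar R_n&=n-\varsigma\sqrt{2n}\,\Phi^{-1}(1-\ep)+O(\log n),\\
\bar R_n^2&=n-2\varsigma\sqrt n\,\Phi^{-1}\big(\sqrt{1-\ep}\big)+o(\sqrt n).
\end{align*}
The ratio of the two second-order coefficients tends to $\sqrt2$ as $\ep\searrow0$. In this limit, restricting $C$ to one bit or one qubit has the effect of doubling the variance.

\section{Concluding remarks}
The losses found here belong to the method of spoiling knowledge, and not to randomness extraction itself. They occur only when $\rho_{AB}$ and $\rho_B$ fail to commute, and any slowly growing classical alphabet removes them at second order. Several questions about the results (ii) and (iii) of Section~\ref{intro} remain open. The exponent $12$ in Theorem~\ref{dich} is unlikely to be optimal. For rigid nonexceptional states and classical $C$ the correct exponent is $1$, by Theorem~\ref{main} and Proposition~\ref{thr}. Rigidity excludes states of full rank with $\dim B\ge2$, and we have not determined whether quantization remains optimal for the nonexceptional ones among them. For entangled $\rho_{BE}$, it is open where the quantum coefficient of a rigid state lies between $r_K$ and $r_{K^2}$. Lastly, our converse bounds for fixed $K$ use the central limit theorem, so smoothing parameters which decrease with $n$ would require further estimates.

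\begin{thebibliography}{99}
\bibitem{bbcm95} C. H. Bennett, G. Brassard, C. Cr\'epeau, and U. M. Maurer, ``Generalized privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol. 41, pp. 1915--1923, 1995.
\bibitem{ca97} C. Cachin, ``Smooth entropy and R\'enyi entropy,'' in \emph{Advances in Cryptology, EUROCRYPT '97}, Springer, 1997.
\bibitem{wa17} Y. Watanabe, ``Randomness extraction via a quantum generalization of the conditional collision entropy,'' arXiv:1703.10326.
\bibitem{th13} M. Tomamichel and M. Hayashi, ``A hierarchy of information quantities for finite block length analysis of quantum tasks,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, pp. 7693--7710, 2013.
\bibitem{sgc24} Y.-C. Shen, L. Gao, and H.-C. Cheng, ``Optimal second-order rates for quantum soft covering and privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol. 70, pp. 5077--5091, 2024.
\bibitem{rt26} B. Regula and M. Tomamichel, ``Rethinking quantum smooth entropies: Tight one-shot analysis of quantum privacy amplification,'' arXiv:2603.04493.
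\bibitem{wi75} H. S. Witsenhausen, ``On sequences of pairs of dependent random variables,'' \emph{SIAM J. Appl. Math.}, vol. 28, pp. 100--113, 1975.
\bibitem{be13} S. Beigi, ``A new quantum data processing inequality,'' \emph{J. Math. Phys.}, vol. 54, 082202, 2013.
\bibitem{gt25} I. George and M. Tomamichel, ``A unified approach to quantum contraction and correlation coefficients,'' arXiv:2505.15281.
\bibitem{mo10} E. Mossel, ``Gaussian bounds for noise correlation of functions,'' \emph{Geom. Funct. Anal.}, vol. 19, pp. 1713--1756, 2010.
\bibitem{qy21} M. Qin and P. Yao, ``Nonlocal games with noisy maximally entangled states are decidable,'' arXiv:2108.09140.
\bibitem{dfr08} I. Dinur, E. Friedgut, and O. Regev, ``Independent sets in graph powers are almost contained in juntas,'' \emph{Geom. Funct. Anal.}, vol. 18, pp. 77--97, 2008.
\bibitem{hh99} M. Horodecki and P. Horodecki, ``Reduction criterion of separability and limits for a class of distillation protocols,'' \emph{Phys. Rev. A}, vol. 59, pp. 4206--4216, 1999.
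\bibitem{ns09} M. Nussbaum and A. Szko{\l}a, ``The Chernoff lower bound for symmetric quantum hypothesis testing,'' \emph{Ann. Statist.}, vol. 37, pp. 1040--1057, 2009.
\bibitem{li99} G. Lindblad, ``A general no-cloning theorem,'' \emph{Lett. Math. Phys.}, vol. 47, pp. 189--196, 1999.
\bibitem{wo12} M. M. Wolf, \emph{Quantum Channels and Operations: Guided Tour}, lecture notes, 2012, ch. 6.
\bibitem{bw92} C. H. Bennett and S. J. Wiesner, ``Communication via one- and two-particle operators on Einstein--Podolsky--Rosen states,'' \emph{Phys. Rev. Lett.}, vol. 69, pp. 2881--2884, 1992.
\end{thebibliography}
\end{document}
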